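# One Inequality Used Twice: A Short Regret Proof for Learning with Side Information in the Open RAN

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. bound the regret of OLAS, a two-timescale bandit algorithm for the open radio access network (O-RAN) whose inner loop shrinks a confidence ellipse using side information. We give a short, self-contained proof for their model of bounded linear utilities and correct side information. A single comparison between a quadratic form and a determinant yields both the confidence guarantee and the regret bound. The main proof uses no Freedman inequality, Gaussian mixture, stopping time or confidence width. The bound has the original dependence on all parameters, including the factor Λ by which the inner loop actually shrinks the ellipse, plus the cost of three start-up periods. The closed form printed for Λ in the original paper contains an algebraic error. With that formula, the bound follows from ours if its constant may depend on the dimension and the period length, and is false with an absolute constant.**

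***Index Terms*—Open RAN, linear bandits, side information, regret analysis**

## I. Introduction

An O-RAN controller can regulate the demand for $K$ resources by posting one of $Q$ signal levels for each. In the design of Zhang et al. [1], an outer loop (OLAS) revises the signals every $\chi$ timesteps, choosing optimistically from a confidence ellipse. Between revisions, an inner loop (GASH) cuts that ellipse using side information. Their main theorem bounds the regret over $T$ timesteps by

$$O\!\left(\frac{\chi}{\Delta}\,QK\,\Lambda\,\beta_T\ln(T/\chi)\,U_{\max}\right). \tag{1}$$

Here $U_{\max}$ bounds the utility, $\Delta$ is the optimality gap in units of $U_{\max}$, $\beta_T$ is the squared confidence radius, and $\Lambda\le1$ measures the shrinkage.

Standard proofs of such bounds combine a self-normalized tail inequality with the elliptical potential lemma. How much of that machinery does (1) need? We show that **one eigenvalue comparison, together with convexity and Markov's inequality, is enough.**

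A complete proof faces three **challenges**:

*Adaptive data.* The signals depend on past noise, so fixed-design least-squares bounds do not apply.

*Stale regions.* OLAS chooses from an ellipse built one period earlier. The proof in [1] does not account for this lag.

*Strong shrinkage.* The usual truncation of widths requires $\Lambda\beta_T\ge1$, which the side information may violate.

We make the following **technical contributions**.

First, we write each increment of the squared estimation error as a convex combination of two scalars. For bounded noise, the confidence guarantee then follows by induction (Lemma 2).

Second, we apply the eigenvalue comparison directly to the error of the optimistic parameter. This bounds the regret by a telescoping product, and the lag needs no separate argument.

Third, for bounded linear utilities and correct side information, we obtain (1) with constant 16 for every $\Lambda\in(0,1]$, plus a start-up cost of $3\chi U_{\max}$ (Theorem 1).

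Finally, we clarify the statement. Our $\Lambda$ is the ratio of squared radii that the proof in [1] sets out to compute. The expression printed for that ratio is incorrect, and (1) cannot hold for it with an absolute constant (Proposition 1).

Section II reviews earlier proofs and Section III fixes the model. Section IV contains the whole proof of Theorem 1. Section V examines its scope, and Section VI concludes.

## II. Related Work

**Optimistic linear bandits.** The radius and the analysis in [1] come from Dani, Hayes and Kakade [2], whose confidence theorem uses Freedman's inequality and an induction on a truncated martingale. The simplest complete route we know is that of Abbasi-Yadkori, Pál and Szepesvári [3]. It mixes exponential supermartingales over a Gaussian, evaluates the integral, applies a stopping argument and adds the ridge bias. It then bounds the regret by widths, truncates them, and sums them with the elliptical potential lemma.

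Our Lemma 1 is Lemma 15 of [3], where it is an additional tool for algorithms that switch rarely. Here it replaces the widths and the potential lemma. Charging errors to the growth of a determinant is a classical idea [2], [4].

**Recursive confidence bounds.** The recursion for the squared least-squares error goes back at least to Lai and Wei [4] and is also used in [2]. Two recent works are closest to our Lemma 2. Martinez-Taboada, Gonzalez and Ramdas [5] avoid mixtures by combining inequalities of Pinelis and Ville. Chen, Qian, Rakhlin and Zhivotovskiy [6] combine an online regression bound with an exponential supermartingale, and also prove an exponential-moment bound in dimension one.

The inequality in Lemma 2 is not new: mixtures give it with $\sqrt{\det}$ in place of $\det$. Our contribution is its short derivation by convexity, and the use of Lemma 1 for both halves of the analysis.

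**Cutting planes.** GASH is the classical ellipsoid method [7]. We include the standard containment calculation, so that no result of [1] is assumed.

## III. Problem Model

Let $Q\ge2$ and $d=QK$. The set $\mathcal P\subset\{0,1\}^d$ consists of the vectors that select exactly one level $q$ for each resource $k$. We write $\|z\|_A^2=z^\top Az$.

**Utilities.** As in the proof in [1], all utilities, including the algorithm's inputs, are measured in units of $U_{\max}$. Playing $p_t$ yields $U_t\in[0,1]$, whose conditional mean given the past and $p_t$ is $u^\top p_t$. The unknown vector $u$ satisfies $u^\top p\in[0,1]$ on $\mathcal P$ and $|u_{kq}|\le1$. The last condition is implicit in [1], and is automatic for nonnegative latent utilities. Define

$$r(p)=\max_{p'\in\mathcal P}u^\top p'-u^\top p,\qquad \text{Regret}=U_{\max}\sum_{t=1}^T r(p_t),$$

and let $\Delta$ be the least positive value of $r$ on $\mathcal P$.

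**The outer loop.** Let $N=\lfloor T/\chi\rfloor$. We assume $N\ge3$, since otherwise the regret is at most $3\chi U_{\max}$. Period $n\in\{0,\dots,N\}$ consists of the timesteps with $\lfloor t/\chi\rfloor=n$. During it, OLAS plays one vector $x_n$ and observes the average utility $\bar U_n$. Here $x_0=0$, and $x_1\in\mathcal P$ is arbitrary. Given $\sigma\in(0,1)$, at the start of period $n\ge1$ it forms

$$A_n=I+m\sum_{s<n}x_sx_s^\top,\qquad \hat u_n=mA_n^{-1}\sum_{s<n}\bar U_sx_s,$$

$$\mathcal E_n=\{v:\|v-\hat u_n\|_{A_n}^2\le\beta(n)\},\qquad \beta(n)=\max\left\{128\,d\ln n\,\ln\frac{n^2}{\sigma},\ \Big(\frac83\ln\frac{n^2}{\sigma}\Big)^2\right\}.$$

We put $\beta_T=\beta(T/\chi)$. The pseudocode of [1] counts one sample per timestep ($m=\chi$), while its proof counts one per period ($m=1$). We treat both.

During period $n$, GASH turns $\mathcal E_n$ into a region $\mathcal C_n$. OLAS then chooses $(x_{n+1},v)$ to maximize $v^\top x$ over $(x,v)\in\mathcal P\times\mathcal C_n$.

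**The inner loop.** GASH maintains ellipses $\{v:\|v-c_j\|_{P_j^{-1}}\le1\}$, starting from $c_0=\hat u_n$ and $P_0=\beta(n)A_n^{-1}$. On receiving a vector $g_j\ne0$, it sets $\tilde g=g_j/\|g_j\|_{P_j}$ and

$$c_{j+1}=c_j+\frac{P_j\tilde g}{d+1},\qquad P_{j+1}=\frac{d^2}{d^2-1}\Big(P_j-\frac{2}{d+1}P_j\tilde g\tilde g^\top P_j\Big). \tag{2}$$

The side information is *correct* if $g_j^\top(u-c_j)\ge0$ always holds. This is so for the vectors in [1, Eq. (6)], whose coordinates have the signs of those of $u-c_j$.

Update (2) is that of [1, Algorithm 2], whose parameter $\beta_j$ is the matrix $A_nP_j$. That algorithm keeps the iterate of smallest width. We take the width $w_j$ to be the largest eigenvalue of $A_nP_j$, which is the squared $A_n$-radius of the $j$th ellipse. Thus $w_0=\beta(n)$, and for the index $j$ minimizing $w_j$ we have

$$\mathcal C_n=\{v:\|v-c_j\|_{A_n}^2\le\lambda_n\beta(n)\},\qquad \lambda_n=\frac{w_j}{w_0}.$$

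The shrinkage factor is $\Lambda=\max_{2\le n<N}\lambda_n\in(0,1]$.

## IV. A Short Analysis of the Combinatorial-MAB Framework

### A. Estimation under Bandit Feedback

We begin with the comparison that will be used twice.

**Lemma 1.** *If $0\prec A\preceq B$ and $z\ne0$, then $\|z\|_B^2/\|z\|_A^2\le\det B/\det A$.*

*Proof of Lemma 1.* All eigenvalues of $A^{-1/2}BA^{-1/2}$ are at least 1. The left side is at most the largest of them, and the right side is their product. □

Its first use is to control the estimation error.

**Lemma 2.** *Let $Y_i=u^\top p_i+\eta_i$, where $p_i$ is determined by the past, $|\eta_i|\le1$, and $\eta_i$ has conditional mean zero. Put*

$$V_i=I+\sum_{l\le i}p_lp_l^\top,\qquad \varepsilon_i=V_i^{-1}\sum_{l\le i}Y_lp_l-u,\qquad Z_i=\|\varepsilon_i\|_{V_i}^2.$$

*Then $\mathbb E\big[e^{Z_i/2}/\det V_i\big]\le e^{\|u\|_2^2/2}$ for all $i\ge0$.*

*Proof of Lemma 2.* Equality holds at $i=0$. For the inductive step, condition on the past and write $p=p_i$ and $\eta=\eta_i$. Nothing changes if $p=0$, so assume $p\ne0$. Put

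$$a=p^\top\varepsilon_{i-1},\qquad y=V_i^{-1}p,\qquad h=p^\top y.$$

Then $\|y\|_{V_i}^2=h$ and $\|y\|_{V_{i-1}}^2=h-h^2$. Hence $0<h<1$, and Lemma 1 gives

$$1+h\le\frac1{1-h}\le\frac{\det V_i}{\det V_{i-1}}. \tag{3}$$

Since $V_i\varepsilon_i=V_{i-1}\varepsilon_{i-1}+\eta p$, we have $\varepsilon_i=\varepsilon_{i-1}+(\eta-a)y$. Expanding its squared $V_i$-norm,

$$Z_i-Z_{i-1}=a^2+2a(\eta-a)+h(\eta-a)^2=(1-h)(2a\eta-a^2)+h\eta^2. \tag{4}$$

The right side is a convex combination, so

$$e^{(Z_i-Z_{i-1})/2}\le(1-h)\,e^{a\eta-a^2/2}+h\,e^{\eta^2/2}.$$

For $|\eta|\le1$ we have $e^{a\eta}\le\cosh a+\eta\sinh a$, whose conditional mean is $\cosh a\le e^{a^2/2}$. Also $e^{\eta^2/2}\le2$. The conditional mean of $e^{(Z_i-Z_{i-1})/2}$ is therefore at most $1+h$, and (3) completes the step. □

### B. GASH: Keeping the True Parameter

The only property of the cuts that we need is that they never discard $u$.

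**Lemma 3.** *If the side information is correct and $u\in\mathcal E_n$, then $u\in\mathcal C_n$.*

*Proof of Lemma 3.* Suppose $u$ lies in the $j$th ellipse. Update (2) commutes with affine changes of coordinates, so take $c_j=0$, $P_j=I$ and $\tilde g=(1,0,\dots,0)^\top$. Then $\|u\|_2\le1$ and $0\le u_1\le1$, so

$$\|u-c_{j+1}\|_{P_{j+1}^{-1}}^2\le\frac{((d+1)u_1-1)^2+(d^2-1)(1-u_1^2)}{d^2}=1-\frac{2(d+1)}{d^2}u_1(1-u_1)\le1.$$

Thus $u$ lies in every iterate. By the definition of $w_j$, the region $\mathcal C_n$ contains the selected iterate. □

### C. Regret Analysis

**Theorem 1 (Regret Bound).** *In the model of Section III, suppose that the side information is correct and $\sigma\le1/m$. With probability at least $1-\sigma$,*

$$\text{Regret}\le\Big(3\chi+\frac{16\chi}{\Delta}\,QK\,\Lambda\,\beta_T\ln\frac T\chi\Big)U_{\max}.$$

The condition on $\sigma$ is vacuous for $m=1$. It also holds for $\sigma=1/T$, which makes the failure event negligible, as [1] requires, and gives expected regret polylogarithmic in $T$. Section V-B removes the condition altogether.

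The term $3\chi$ pays for the periods whose signals are chosen before any utility feedback has entered the region. The analysis in [1] omits these periods. The second term absorbs them whenever $QK\Lambda\beta_T\ge\Delta$.

*Proof of Theorem 1.* We bound determinants by the AM–GM inequality $\det A\le(\operatorname{tr}A/d)^d$.

*Step 1: the regions contain $u$.* Fix $n\ge2$ and let $L=\ln(n^2/\sigma)>1$. Then $\det A_n\le(mn)^d\le e^{dL}$ and $\beta(n)\ge5dL$. Apply Lemma 2 to the timesteps if $m=\chi$, or to the period averages if $m=1$. Since $\|u\|_2^2\le d$, Markov's inequality gives

$$\Pr(u\notin\mathcal E_n)\le e^{d/2+dL-5dL/2}\le e^{-L}=\sigma/n^2.$$

These bounds sum to less than $\sigma$. By Lemma 3, with probability at least $1-\sigma$ we have $u\in\mathcal C_n$ for all $2\le n<N$. We work on this event.

*Step 2: regret makes a determinant grow.* Let $b=\Lambda\beta_T$ and $G_n=I+\sum_{s<n}x_sx_s^\top\preceq A_n$. Fix $2\le n<N$, let $(x_{n+1},v)$ be the chosen pair, and put $z=v-u$ and $r=r(x_{n+1})$.

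Both $u$ and $v$ lie in $\mathcal C_n$, so $\|z\|_{G_n}^2\le4b$. The choice of the pair gives $v^\top x_{n+1}\ge\max_p u^\top p$, that is, $z^\top x_{n+1}\ge r$. If $r>0$, Lemma 1 yields

$$\frac{\det G_{n+2}}{\det G_n}\ \ge\ \frac{\|z\|_{G_n}^2+(z^\top x_{n+1})^2}{\|z\|_{G_n}^2}\ \ge\ 1+\frac{\Delta r}{4b}. \tag{5}$$

The inequality between the two ends is trivial if $r=0$.

*Step 3: $\Delta r\le8b$.* This is obvious if $b\ge1/8$. In general, let $\delta_k=u_{kq^*}-u_{kq}$, where $q$ is the level played for resource $k$ and $q^*$ is a best level. Then $r=\sum_k\delta_k$. Each $\delta_k$ is the gap of an optimal vector altered in one resource, so it is zero or at least $\Delta$. Since $x_{n+1}$ maximizes $v^\top x$, we have $v_{kq}\ge v_{kq^*}$, and hence $\delta_k\le z_{kq}-z_{kq^*}$. Therefore

$$\Delta r\le\sum_k\delta_k^2\le2\|z\|_2^2\le8b.$$

*Step 4: multiply.* Because $1+\xi\ge e^{\xi/2}$ on $[0,2]$, the right side of (5) is at least $e^{\Delta r/(8b)}$. The product over $n=2,\dots,N-1$ telescopes:

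$$\exp\Big(\frac{\Delta}{8b}\sum_{n=3}^N r(x_n)\Big)\le\frac{\det G_N\det G_{N+1}}{\det G_2\det G_3}\le\Big(1+\frac NQ\Big)^{2d}\le N^{2d}.$$

Thus $\sum_{n=3}^N r(x_n)\le16\,bd\ln N/\Delta$. Each period has at most $\chi$ timesteps, and $r(x_n)\le1$ for $n=0,1,2$. □

## V. Evaluation of the Statement

This section compares Theorem 1 with the printed statement in [1]. None of it is needed for the proof above.

### A. The Printed Formula for Λ

Let $\Gamma=gg^\top A^{-1}/(g^\top A^{-1}g)$, a rank-one projection matrix. Equation (17) of [1] equates the one-step ratio

$$\frac{d^2}{d^2-1}\Big(I-\frac{2\Gamma}{d+1}\Big)\qquad\text{with}\qquad\frac{I+(d-1)\Gamma}{d^2-1}.$$

These matrices differ. The first has eigenvalues $d^2/(d+1)^2$ and $d^2/(d^2-1)$. The second has eigenvalues $d/(d^2-1)$ and $1/(d^2-1)$.

The printed factor, which we call $\Lambda^{\rm pr}$, multiplies $\chi$ matrices of the second kind and treats the result as a number. Whether each matrix is read as one of its eigenvalues or as its trace,

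$$d^{-2\chi}\le\Lambda^{\rm pr}\le(2/d)^\chi.$$

If the constant in (1) may depend on $d$ and $\chi$, the lower bound shows that Theorem 1 implies (1) with $\Lambda^{\rm pr}$. An absolute constant is impossible.

**Proposition 1.** *For the algorithm of Section III with correct side information, (1) with $\Lambda^{\rm pr}$ does not hold with an absolute constant, even after adding $O(\chi U_{\max})$.*

*Proof of Proposition 1.* Take $K=\chi=1$, $Q=d$ large, $T=d^3$, $\sigma=1/T$, and noiseless utilities with $u=(1,0,\dots,0)$. Then $\Delta=U_{\max}=1$ and $\beta_T=\Theta(d\ln^2d)$. The claimed bound is $O(\beta_T\ln d)$. We show that the regret is $\Omega(d\beta_T)$.

A single cut gives $w_1>w_0$, so $\mathcal C_n=\mathcal E_n$. OLAS therefore plays a level maximizing the index

$$(\hat u_n)_q+\sqrt{\beta(n)/(1+\nu_q)},$$

where $\nu_q$ counts the plays of level $q$ before period $n$.

If the regret exceeds $T/4$, we are done. Otherwise level 1 is played at least $3T/4$ times. At its last play, in some period $n+1\ge3T/4$, we have $\nu_1\ge3T/4-2$, so its index is at most 2 for large $d$. Every other index is then at most 2, which forces $\nu_q\ge\beta(n)/4-1$ for all $q\ne1$. The regret is at least $(d-1)(\beta(n)/4-1)=\Omega(d\beta_T)$. □

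### B. Large Failure Probabilities

The remaining parameter range is handled by integrality of Gram determinants, a device used for online leverage scores by Woodruff and Yasuda [8].

**Proposition 2.** *Theorem 1 also holds when $m=\chi$ and $1/\chi<\sigma<1$.*

*Proof of Proposition 2.* Only Step 1 changes. Treat period $s\ge1$ as one sample, with $p=\sqrt\chi\,x_s$ and $Y=\sqrt\chi\,\bar U_s$. Conditioning on its timesteps in turn shows that its noise satisfies $\mathbb Ee^{a\eta}\le e^{a^2/2}$ for all $a$, given the past. Averaging over $a\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{\eta^2/4}\le\sqrt2$.

By (4) and convexity, $e^{(Z_s-Z_{s-1})/4}$ has conditional mean at most $1+h_s$, where $h_s$ is the value of $h$ for sample $s$. Hence

$$\mathbb E\Big[e^{\|\hat u_n-u\|_{A_n}^2/4}\big/\Pi\Big]\le e^{d/4},\qquad \Pi=\prod_{s=1}^{n-1}(1+h_s).$$

Let $z_s$ be the component of $x_s$ orthogonal to the earlier actions, and suppose $z_s\ne0$ for exactly $\rho\le d$ indices $s<n$. For these indices, Lemma 1 gives $\det A_{s+1}/\det A_s\ge\chi\|z_s\|_2^2$. The product of their $\|z_s\|_2^2$ is the Gram determinant of independent integer vectors, so it is at least 1.

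Use $1+h_s\le2$ at these indices and (3) at the others. Since $A_n-I=\chi(G_n-I)$ has rank $\rho$,

$$\Pi\le2^\rho\chi^{-\rho}\det A_n\le2^\rho\det G_n\le(2n)^d\le e^{dL}.$$

As $\beta(n)\ge9dL$, Markov's inequality again gives $\Pr(u\notin\mathcal E_n)\le\sigma/n^2$. □

## VI. Concluding Remarks and Other Use-Cases

The guarantee for OLAS rests on two applications of Lemma 1. Applied to $V_i^{-1}p_i$, it pays for the noise in each sample. Applied to the optimistic error $v-u$, it pays for the regret in each period. The same proof covers two variations.

*Inexact side information.* If GASH discards $u$ in $F$ periods, bound the determinant ratio in (5) below by 1 for those periods. The regret bound grows by at most $\chi FU_{\max}$. We make no claim about the size of $F$ for the sign estimators sketched in [1].

*Other inner loops.* Only the containment in Lemma 3 and the radius of $\mathcal C_n$ were used. Theorem 1 therefore holds for any inner loop that uses only past information, retains $u$ whenever $u\in\mathcal E_n$, and returns a compact region of squared $A_n$-radius at most $\Lambda\beta(n)$.

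## References

[1] X. Zhang, J. Zuo, Z. Huang, Z. Zhou, X. Chen, and C. Joe-Wong, "Learning with side information: Elastic multi-resource control for the Open RAN," *IEEE Journal on Selected Areas in Communications*, 2024.

[2] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *Proc. of COLT*, 2008.

[3] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Online least squares estimation with self-normalized processes: An application to bandit problems," arXiv:1102.2670, 2011. See also "Improved algorithms for linear stochastic bandits," in *Proc. of NIPS*, 2011.

[4] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, no. 1, pp. 154–166, 1982.

[5] D. Martinez-Taboada, T. Gonzalez, and A. Ramdas, "Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity," arXiv:2511.03606, 2025.

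[6] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[7] S. Boyd, "Ellipsoid method," lecture notes for EE364b, Stanford University, 2018.

[8] D. P. Woodruff and T. Yasuda, "High-dimensional geometric streaming in polynomial space," in *Proc. of FOCS*, 2022.
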